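\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}

\title{A Short Proof of the Diminishing Returns of Width\\ for Continual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks trained on a sequence of tasks tend to forget the earlier ones. Under a lazy-training assumption with exponent $\beta$, Guha and Lakshman bounded this forgetting by a quantity of order $nW^{-\beta}\alpha^{(1-2\beta)/2}$, where $n$ is the number of later tasks, $W$ is the width, and $\alpha$ is the probability that a row is active. We derive their bound from a single geometric series. The idea is to replay the weight updates from the top layer down. In that order, the effect of each update is bounded by a product of independent random variables. The argument needs no count of shared rows and no exchangeability of rows, and it removes the norm ratio $\bar\lambda$ from the bound.
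\end{abstract}

\section{Introduction}

A network that learns several tasks in turn often loses what it learned first, a failure known as \emph{catastrophic forgetting} \citep{mccloskey}. Wider networks have been observed to forget less \citep{mirzadeh}. \citet{guha} quantified this effect for feed-forward networks in which every task uses a random subset of the rows. They assume that the relative movement of a layer during one task decays as a power of its number of active rows. From this they obtain a bound on forgetting in terms of width, depth, sparsity, and the number of tasks.

Their proof has several stages. It counts the rows that two tasks share, spreads the Frobenius norm of an update evenly over its rows, and reassembles the shared rows into a spectral bound. It then accumulates that bound over tasks and feeds it into a perturbation induction over layers. The even spreading treats the rows as exchangeable under training. This is an additional premise, since the shared rows are exactly those that the previous task has just trained.

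In this paper, we avoid these stages by looking at the \emph{columns} of an update. A weight leaving an inactive neuron receives no gradient. An update therefore reads only a random $\alpha$-fraction of the coordinates of its input, which shrinks any fixed input by a factor $\sqrt\alpha$ on average. To keep that input fixed, we turn the old model into the new one by applying the updates from the top layer down. The expected effects of the successive updates are then bounded by the terms of a geometric series.

\paragraph{Contributions}
\begin{enumerate}
\item We give a short, self-contained proof of the main theorem of \citet{guha}, with an explicit constant, an explicit width threshold, and no factor $\bar\lambda$ (Theorem~\ref{thm:main}). It consists of one telescoping sum and one binomial moment. The moment is needed only because we do not replace the random number of active rows by its mean.
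\item The original statement is informal, and its proof uses a bound on the growth of the weights that is not among its hypotheses. Given that bound, our replay yields the theorem with no width threshold (Theorem~\ref{thm:ext}). An example shows that the threshold and the growth bound cannot both be dropped.
\end{enumerate}

\section{Related Works}

\subsection{Continual Learning}
The model, the assumption, and the theorem studied here are due to \citet{guha}. We know of no proof of the theorem other than theirs. \citet{mirzadeh} had earlier proposed lazy training as an explanation of the benefit of width. \citet{masse} gate a random set of hidden units for each task. \citet{serra} learn such gates, and use the fact that a weight matters to a task only when both of its endpoints are active. We use the same fact. \citet{taheri} bound forgetting by analyzing gradient descent directly, in the different setting of one-hidden-layer quadratic networks.

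\subsection{Wide Networks}
\citet{jacot} and \citet{chizat} describe regimes in which the weights barely move during training. \citet{graldi} find that width reduces forgetting only when it makes training lazier. \citet[Lemma~2]{neyshabur} bound the effect of small weight perturbations, and theirs is the induction that Guha and Lakshman adapt. \citet{bernstein} give deterministic perturbation bounds of the form $\prod_l(1+\delta_l)-1$, a form that our bound shares. Changing one layer at a time is a standard device. Our contribution is to order the changes so that the random active sets enter independently, and to take the sparsity gain from the columns. None of the results above is used in our proofs.

\section{Preliminary}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The network has $L\ge2$ layers and hidden width $W$. Its weights after task $s$ are $\bA_{s,1},\dots,\bA_{s,L}$. The activation $\phi_l$ acts coordinatewise, is $L_l$-Lipschitz, and satisfies $\phi_l(0)=0$, as in the proof of \citet{guha}. The last activation $\phi_L$ is the identity, with $L_L=1$.

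For $l<L$, let $\cA_{s,l}\subseteq[W]$ be the set of rows of layer $l$ that are active for task $s$, and let $\bD_{s,l}$ be the diagonal projection onto these coordinates. Put $\bD_{s,L}=\mathbf I$. On task $s$, weights $\bB_1,\dots,\bB_L$ map an input $x$ to the output $h_L$ given by
\[
h_0=x,\qquad h_l=\phi_l(\bD_{s,l}\bB_lh_{l-1}).
\]
Thus layer $l$ sends $0$ to $0$ and has Lipschitz constant at most $L_l\|\bD_{s,l}\bB_l\|\le L_l\|\bB_l\|$.

\subsection{Problem Setup}
The network is trained on datasets $\cD_1,\dots,\cD_T$ in order. Each task has its own input and output layers, while layers $2,\dots,L-1$ are \emph{shared}. Fix tasks $t\le t'$. The model $\bM_t$ has the weights $\bA_{t,l}$. The model $\bM_{t'}$ has $\bA_{t',l}$ in the shared layers and keeps the input and output layers of task $t$. Both are evaluated with the active sets of task $t$. The goal is to bound $\|\bM_t(x)-\bM_{t'}(x)\|$ for $x\in\cD_t$. We abbreviate
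\[
n=t'-t,\qquad \chi=\max_{x\in\cD_t}\|x\|,\qquad P=\chi\prod_{l=1}^L L_l\|\bA_{t,l}\|.
\]
Since the bound involves the weights $\bA_{t,l}$, we state it for the expectation $\E_t$ conditional on everything up to the end of task $t$. Averaging gives the unconditional version.

\subsection{Training Setup}\label{sec:setup}
At the start of each task, each hidden neuron is made active with probability $\alpha\in(0,1]$, independently of the others and of the past. The task is then learned by a fresh run of SGD or Adam on its loss. For a shared layer, let $\bU_{s,l}=\bA_{s,l}-\bA_{s-1,l}$ be the update made during task $s$.

Inactive neurons output zero, so the loss of task $s$ depends on $\bB_l$ only through $\bD_{s,l}\bB_l\bD_{s,l-1}$. All other entries have zero gradient throughout the task and do not move. Hence
\begin{equation}\label{eq:support}
\bU_{s,l}=\bD_{s,l}\bU_{s,l}\bD_{s,l-1}.
\end{equation}
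Section~\ref{sec:ext} treats other conventions for the optimizer and for the outer layers.

\section{Theoretical Analysis}
We state the theorem and then describe its ingredients. The complete proof is in Appendix~\ref{app:main}.

\subsection{Main Theorem}
Let $\gamma,\beta>0$ be the lazy-training constants of Assumption~\ref{ass:lazy} below, and set
\[
c_\beta=(2\beta+2)^\beta,\qquad \delta=c_\beta\,\gamma\,(\alpha W)^{-\beta}.
\]

\begin{theorem}\label{thm:main}
Let the models be trained as in Section~\ref{sec:setup}, and let Assumption~\ref{ass:lazy} hold. For all $t\le t'$ and all $x\in\cD_t$,
\begin{equation}\label{eq:geometric}
\E_t\|\bM_t(x)-\bM_{t'}(x)\|\le P\sqrt\alpha\,\big((1+\delta)^{n(L-2)}-1\big).
\end{equation}
In particular, as soon as $W$ is large enough that $n\delta\le\ln2$,
\begin{equation}\label{eq:main}
\E_t\|\bM_t(x)-\bM_{t'}(x)\|\le c_\beta\,(t'-t)L2^L\chi\Big(\prod_{l=1}^LL_l\|\bA_{t,l}\|\Big)\gamma W^{-\beta}\alpha^{\frac{1-2\beta}{2}}.
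\end{equation}
\end{theorem}

The $\mathcal O(\cdot)$ bound of \citet{guha} is the right side of \eqref{eq:main}, with $c_\beta$ absorbed into the constant and with the additional factor
\[
\bar\lambda=\max_{l,i,j}\frac{\|\bD_{i,l}\bA_{j,l}\|}{\|\bD_{i,l}\bA_{i,l}\|}.
\]
Taking $i=j$ shows that $\bar\lambda\ge1$, so \eqref{eq:main} implies their bound. We have $c_\beta\le\sqrt3$ for $\beta\le1/2$, a range that contains their fitted exponents $0.12$ and $0.311$. Once $nL\delta\le1$, the same proof replaces $2^L$ by $e$.

\subsection{Proof Sketch}

\subsubsection{Size of One Update}
Let $\delta_{s,l}=\gamma\max(|\cA_{s,l}|,1)^{-\beta}$. The following is the assumption of \citet{guha} with its denominator cleared. Both sides vanish when the active set is empty.

\begin{assumption}\label{ass:lazy}
For every task $s\ge2$ and shared layer $l$, we have $\|\bU_{s,l}\|_F\le\delta_{s,l}\|\bD_{s,l}\bA_{s-1,l}\|$.
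\end{assumption}

Theorem~\ref{thm:main} uses only the weaker inequality
\begin{equation}\label{eq:lazy}
\|\bU_{s,l}\|\le\delta_{s,l}\|\bA_{s-1,l}\|.
\end{equation}
The updates may depend on the active sets in a complicated way, but $\delta_{s,l}$ depends only on the size of one of them. That size is binomial, which gives the next estimate.

\begin{lemma}\label{lem:moment}
We have $\E\,\delta_{s,l}^2\le\delta^2$, and hence $\E\,\delta_{s,l}\le\delta$.
\end{lemma}

\subsubsection{Replaying the Updates from the Top Down}
We add the $n(L-2)$ updates to $\bM_t$ one at a time, finishing each layer before moving to the one below. Each update enlarges the product of the layer norms by a factor of at most $1+\delta_{s,l}$. Each acts on an activation vector of the old model and, by \eqref{eq:support}, sees only its coordinates in $\cA_{s,l-1}$. That set belongs to a lower layer, so it has not yet appeared in any of our estimates. By independence, the $j$th update moves the output by at most $P\sqrt\alpha\,\delta(1+\delta)^{j-1}$ in expectation. Summing over $j$ gives \eqref{eq:geometric}.

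\subsection{Extension to All Widths}\label{sec:ext}
The proof of \citet{guha} relies on two premises that Theorem~\ref{thm:main} does without. First, it bounds the norm of a layer plus the norm of its total change by twice the norm of the layer. This implies that, for every shared layer,
\begin{equation}\label{eq:growth}
\|\bD_{t,l}\bA_{t',l}\|\le2\|\bA_{t,l}\|.
\end{equation}
Second, it treats rows as exchangeable. We call layer $l$ \emph{row-symmetric} if, for each task $s$, its inactive rows are frozen and all active rows of $\bU_{s,l}$ have the same expected squared norm, given the past and the active sets of task $s$.

The first premise removes the width threshold. The second can stand in for \eqref{eq:support}. It thereby covers variants of the setup, such as an unmasked input layer, weight decay, or outer layers that are shared and treated like the others.

\begin{theorem}\label{thm:ext}
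Let Assumption~\ref{ass:lazy} and \eqref{eq:growth} hold almost surely, let $P>0$, and let $x\in\cD_t$.
\begin{enumerate}
\item[(a)] In the setup of Section~\ref{sec:setup}, inequality \eqref{eq:main} holds with no condition on $W$ or $n$.
\item[(b)] More generally, let any set of layers be shared. Suppose that each shared layer has $W$ rows, has active sets drawn as above, and is either row-symmetric or satisfies \eqref{eq:support} with layer $l-1$ masked in the same way. Then, for all $W$ and $n$,
\[
\E\big[\|\bM_t(x)-\bM_{t'}(x)\|/P\big]\le c_\beta\,nL2^L\gamma W^{-\beta}\alpha^{\frac{1-2\beta}{2}}.
\]
\end{enumerate}
\end{theorem}

The proof uses the same replay and is given in Appendix~\ref{app:ext}.

\section{Discussion}
Each factor of the bound has one source in our proof. There are fewer than $nL$ updates, each has relative size of order $\gamma(\alpha W)^{-\beta}$, and each reads a part of its input of relative norm about $\sqrt\alpha$. The factor $2^L$ is an allowance for the growth of the weights, and it is unnecessary at large width. The gain from sparsity persists even if training concentrates every update on the rows that the old task uses.

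\paragraph{Limitations}
Like the original theorem, ours assumes lazy training and bounds the expected error at each fixed input. The linear dependence on $n$ requires some restriction, such as large width or \eqref{eq:growth}. The factor $\sqrt\alpha$ requires some property of training beyond Assumption~\ref{ass:lazy}, such as \eqref{eq:support} or row symmetry. Appendix~\ref{app:examples} gives an example for each point.

\section*{Impact Statement}
This work simplifies the proof of an existing mathematical result. We foresee no direct societal effects.

\begin{thebibliography}{99}
\bibitem[Bernstein et~al.(2020)]{bernstein}
J.~Bernstein, A.~Vahdat, Y.~Yue, and M.-Y.~Liu.
On the distance between two neural networks and the stability of learning.
\emph{NeurIPS}, 2020. arXiv:2002.03432.

\bibitem[Chizat et~al.(2019)]{chizat}
L.~Chizat, E.~Oyallon, and F.~Bach.
On lazy training in differentiable programming.
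\emph{NeurIPS}, 2019.

\bibitem[Graldi et~al.(2025)]{graldi}
J.~Graldi, A.~Breccia, G.~Lanzillotta, T.~Hofmann, and L.~Noci.
The importance of being lazy: Scaling limits of continual learning.
\emph{ICML}, 2025. arXiv:2506.16884.

\bibitem[Guha and Lakshman(2024)]{guha}
E.~Guha and V.~Lakshman.
On the diminishing returns of width for continual learning.
\emph{ICML}, PMLR 235:16706--16730, 2024. arXiv:2403.06398.

\bibitem[Jacot et~al.(2018)]{jacot}
A.~Jacot, F.~Gabriel, and C.~Hongler.
Neural tangent kernel: Convergence and generalization in neural networks.
\emph{NeurIPS}, 2018.

\bibitem[Masse et~al.(2018)]{masse}
N.~Y.~Masse, G.~D.~Grant, and D.~J.~Freedman.
Alleviating catastrophic forgetting using context-dependent gating and synaptic stabilization.
\emph{PNAS}, 115, 2018. arXiv:1802.01569.

\bibitem[McCloskey and Cohen(1989)]{mccloskey}
M.~McCloskey and N.~J.~Cohen.
Catastrophic interference in connectionist networks: The sequential learning problem.
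\emph{Psychology of Learning and Motivation}, 24:109--165, 1989.

\bibitem[Mirzadeh et~al.(2022)]{mirzadeh}
S.~I.~Mirzadeh, A.~Chaudhry, D.~Yin, H.~Hu, R.~Pascanu, D.~Gorur, and M.~Farajtabar.
Wide neural networks forget less catastrophically.
\emph{ICML}, 2022. arXiv:2110.11526.

\bibitem[Neyshabur et~al.(2018)]{neyshabur}
B.~Neyshabur, S.~Bhojanapalli, and N.~Srebro.
A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks.
\emph{ICLR}, 2018. arXiv:1707.09564.

\bibitem[Serr\`a et~al.(2018)]{serra}
J.~Serr\`a, D.~Sur\'is, M.~Miron, and A.~Karatzoglou.
Overcoming catastrophic forgetting with hard attention to the task.
\emph{ICML}, 2018.

\bibitem[Taheri et~al.(2025)]{taheri}
H.~Taheri, A.~Ghosh, and A.~Mazumdar.
On the theory of continual learning with gradient descent for neural networks.
arXiv:2510.05573, 2025.
\end{thebibliography}

\appendix

\section{Theoretical Analysis}

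\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $N=|\cA_{s,l}|\sim\mathrm{Bin}(W,\alpha)$ and $k=\lceil2\beta\rceil$. Since $N+i\le(k+1)\max(N,1)$ for $1\le i\le k$,
\[
\E\max(N,1)^{-k}\le\E\frac{(k+1)^k}{(N+1)\cdots(N+k)}
=\frac{(k+1)^k\sum_{j=0}^W\binom{W+k}{j+k}\alpha^{j+k}(1-\alpha)^{W-j}}{\alpha^k(W+1)\cdots(W+k)}
\le\Big(\frac{2\beta+2}{\alpha W}\Big)^k.
\]
Raise both sides to the power $2\beta/k\le1$ and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start from $\bM_t$ and add the $m=n(L-2)$ updates $\bU_{s,l}$ one at a time. Take the layers in the order $l=L-1,\dots,2$, and within each layer take $s=t+1,\dots,t'$. The final network is $\bM_{t'}$. If step $j$ adds $\bU_{s,l}$, write $\delta_j=\delta_{s,l}$, and let $\Delta_j$ be the distance that the output at $x$ moves in this step.

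Consider step $j$, and let $\bB_1,\dots,\bB_L$ be the weights just before it. Then $\bB_l=\bA_{s-1,l}$, so \eqref{eq:lazy} gives $\|\bU_{s,l}\|\le\delta_j\|\bB_l\|$. In the same way, each earlier step $i$ multiplied the norm of one layer by at most $1+\delta_i$. Therefore
\[
\chi\prod_{k=1}^LL_k\|\bB_k\|\le P\prod_{i<j}(1+\delta_i).
\]

The layers below $l$ are still untouched, so layer $l$ receives the same input $h$ as in $\bM_t$, and $\|h\|\le\chi\prod_{k<l}L_k\|\bB_k\|$. Let $u=h/\|h\|$, with $u=0$ if $h=0$. By \eqref{eq:support}, step $j$ changes the argument of $\phi_l$ by at most
\[
\|\bU_{s,l}h\|=\|\bU_{s,l}\bD_{s,l-1}h\|\le\delta_j\|\bB_l\|\,\|h\|\,\|\bD_{s,l-1}u\|.
\]
The rest of the network magnifies this change by at most $L_l\prod_{k>l}L_k\|\bB_k\|$. Hence
\begin{equation}\label{eq:step}
\Delta_j\le P\,\|\bD_{s,l-1}u\|\;\delta_j\prod_{i<j}(1+\delta_i).
\end{equation}

Under $\E_t$, both $P$ and $u$ are fixed. The variables $\delta_1,\dots,\delta_j$ are functions of $j$ distinct active sets in layers $l$ and above, while $\bD_{s,l-1}$ is given by an active set in layer $l-1$. All these sets are drawn after task $t$, so the factors in \eqref{eq:step} are independent. Moreover $\E_t\|\bD_{s,l-1}u\|^2=\alpha\|u\|^2\le\alpha$, so $\E_t\|\bD_{s,l-1}u\|\le\sqrt\alpha$. With Lemma~\ref{lem:moment}, we obtain
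\[
\E_t\|\bM_t(x)-\bM_{t'}(x)\|\le\sum_{j=1}^m\E_t\Delta_j\le P\sqrt\alpha\sum_{j=1}^m\delta(1+\delta)^{j-1}=P\sqrt\alpha\,\big((1+\delta)^m-1\big).
\]
This is \eqref{eq:geometric}. If $n\delta\le\ln2$, then $(1+\delta)^{j-1}\le e^{m\delta}\le2^L$ for all $j\le m$. The bound is then at most $nL2^LP\sqrt\alpha\,\delta$, which is \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ext}}\label{app:ext}

\begin{proof}
For part (a), read $\E$ as $\E_t$ throughout. Put $\varepsilon=\sqrt\alpha\,\delta$. We must show that the error divided by $P$ has expectation at most $nL2^L\varepsilon$. By \eqref{eq:growth}, $\|\bM_t(x)\|+\|\bM_{t'}(x)\|\le(1+2^L)P$, so we may assume that $n\varepsilon\le1$.

Replay the updates from the top down. Fix a shared layer $l$ and drop its index from $\bA$, $\bD$, $\bU$, $\cA$, and $\delta_{s,l}$. Let $u$ be its normalized input, as before, and set
\[
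a=\|\bA_t\|,\qquad r_s=\|\bD_t\bU_su\|/a,\qquad b_s=\delta_s\|\bD_s\bA_{s-1}\|/a,\qquad v_s=(\E b_s^2)^{1/2}.
\]
When $\bU_s$ is added, the higher layers already have their final weights. By \eqref{eq:growth}, the output moves by at most $2^{L-1}Pr_s$. It thus suffices to prove $\sum_{s=t+1}^{t'}\E r_s\le2n\varepsilon$.

We first show that $\E r_s\le\sqrt\alpha\,v_s$. Assumption~\ref{ass:lazy} says that $\|\bU_s\|_F\le ab_s$. Under \eqref{eq:support}, we have $r_s\le b_s\xi$ with $\xi=\|\bD_{s,l-1}u\|$. Under row symmetry, condition on the past and on the active sets of task $s$. The conditional mean of $r_s^2\le\|\bD_t\bU_s\|_F^2/a^2$ is then at most $b_s^2\xi^2$, now with $\xi^2=|\cA_t\cap\cA_s|/\max(|\cA_s|,1)$. In both cases $\E r_s\le\E[b_s\xi]$ and $\E\xi^2\le\alpha$, so the claim follows from the Cauchy--Schwarz inequality.

It remains to bound $v_s$. Since $\bA_{s-1}=\bA_t+\sum_{t<q<s}\bU_q$,
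\[
b_s\le\delta_s+\sum_{t<q<s}\delta_s\|\bD_s\bU_q\|_F/a.
\]
Forcing a row $i$ to be active cannot increase $\delta_s$, so $\E[\delta_s^2\mathbf 1\{i\in\cA_s\}]\le\alpha\,\E\delta_s^2\le\varepsilon^2$. As $\cA_s$ is independent of $\bU_q/a$, summing over rows shows that the $q$th term has second moment at most $\varepsilon^2v_q^2$. Minkowski's inequality gives $v_s\le\delta+\varepsilon\sum_{t<q<s}v_q$, and so $v_s\le\delta(1+\varepsilon)^{s-t-1}$ by induction. Finally, because $n\varepsilon\le1$,
\[
\sum_{s=t+1}^{t'}\E r_s\le(1+\varepsilon)^n-1\le e^{n\varepsilon}-1\le2n\varepsilon.\qedhere
\]
\end{proof}

\section{Two Examples}\label{app:examples}
These examples show what cannot be deduced from Assumption~\ref{ass:lazy}. We do not claim that a particular optimizer produces them. Both use identity activations, the scalar input $x=1$, the tasks $t=1$ and $t'=T$, and the same outer layers for every task. In both, $P=1$.

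\paragraph{Linearity in the number of tasks needs a restriction.}
Let $\alpha=1$, $\eta=\gamma W^{-\beta}$, and $w=W^{-1/2}(1,\dots,1)^\top$. Take input layer $w$, output layer $w^\top$, and shared layers $\bA_{s,l}=(1+\eta)^{s-1}ww^\top$. Assumption~\ref{ass:lazy}, identity \eqref{eq:support}, and row symmetry all hold. The error is exactly $(1+\eta)^{n(L-2)}-1$, which matches \eqref{eq:geometric} apart from the constant in $\delta$. Here $\bar\lambda=(1+\eta)^n$. For fixed $W$ and $L\ge4$, the ratio of the error to $nL2^L\bar\lambda\eta$ therefore tends to infinity with $n$.

\paragraph{The sparsity gain needs a property of training.}
Let $L=3$ and $T=2$, and leave the input layer unmasked. Take $\bA_{1,1}=e_1$ and $\bA_{1,2}=\bA_{1,3}=\mathbf I$. Let $\bU_{2,2}=\delta_{2,2}e_ie_1^\top$, where $i$ is the least element of $\cA_{1,2}\cap\cA_{2,2}$, and let $\bU_{2,2}=0$ if there is none. Assumption~\ref{ass:lazy} holds. Whenever the intersection is nonempty, $\bar\lambda\le1+\gamma$ and the error equals $\delta_{2,2}$. For fixed $\alpha$ and $W\to\infty$, the law of large numbers shows that the expected error is at least $(1-o(1))\gamma(\alpha W)^{-\beta}$, with no factor $\sqrt\alpha$.

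\end{document}
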